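\documentclass[11pt,a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\cL}{\mathcal L}\newcommand{\cW}{\mathcal W}
\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}\newcommand{\bC}{\mathbf C}
\newcommand{\bD}{\mathbf D}\newcommand{\bH}{\mathbf H}\newcommand{\bI}{\mathbf I}
\newcommand{\bJ}{\mathbf J}\newcommand{\bK}{\mathbf K}\newcommand{\bM}{\mathbf M}
\newcommand{\bN}{\mathbf N}\newcommand{\bP}{\mathbf P}\newcommand{\bS}{\mathbf S}
\newcommand{\bT}{\mathbf T}\newcommand{\bb}{\mathbf b}\newcommand{\bc}{\mathbf c}
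\newcommand{\bd}{\mathbf d}\newcommand{\be}{\mathbf e}\newcommand{\bff}{\mathbf f}
\newcommand{\bq}{\mathbf q}\newcommand{\bs}{\mathbf s}\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}\newcommand{\bw}{\mathbf w}\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}\newcommand{\bz}{\mathbf z}\newcommand{\bzero}{\mathbf 0}
\newcommand{\bphi}{\bm\phi}\newcommand{\bpsi}{\bm\psi}\newcommand{\beps}{\bm\varepsilon}

\title{Admissible convergence curves of TriCG and TriMR\\ for symmetric quasi-definite linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Du and Fan [arXiv:2611.04189] proved that the TriCG error norm never exceeds the TriMR residual norm on a symmetric quasi-definite system, and derived a CG-type bound from this inequality. We show how far the inequality and the bound can be improved. We work in exact arithmetic, in the usual weighted norms, and over finitely many iterations in which the underlying tridiagonalization does not stop. The main result is that the inequality is the only relation between the two curves: every positive, strictly decreasing TriMR residual curve occurs together with every positive TriCG error curve strictly below it. The eigenvalues of the coefficient matrix can be prescribed as well, subject to its inertia. We also characterize the pairs of residual curves of the two methods, and find the least norm of the scaled off-diagonal block that a given TriMR curve allows. When this block is square with singular values in a given positive interval, the CG-type bound cannot be lowered by a factor greater than $2\sqrt2$ for either method, but the inequality improves at one of any two consecutive iterations.
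\end{abstract}

\section{Introduction}
This paper concerns two iterative methods for the symmetric quasi-definite (SQD) system
\begin{equation}\label{eq:general}
\begin{bmatrix}\bM&\bA\\ \bA^\top&-\bN\end{bmatrix}
\begin{bmatrix}\bx\\ \by\end{bmatrix}
=\begin{bmatrix}\bb\\ \bc\end{bmatrix},
\end{equation}
in which $\bM\in\R^{m\times m}$ and $\bN\in\R^{n\times n}$ are symmetric positive definite and $\bb,\bc\ne\bzero$. Montoison and Orban \cite{MO} used the Saunders--Simon--Yip (SSY) tridiagonalization \cite{SSY} to build a Galerkin method, TriCG, and a minimal residual method, TriMR. At iteration $k$, let $E_k$ be the TriCG error norm, $G_k$ the TriCG residual norm, and $R_k$ the TriMR residual norm. With $\bH=\diag(\bM,\bN)$, errors are measured in the $\bH$-norm and residuals in the $\bH^{-1}$-norm.

Du and Fan \cite{DF} recently gave a priori bounds for both methods. All of their TriCG bounds pass through the inequality
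\begin{equation}\label{eq:transfer}
E_k\le R_k ,
\end{equation}
after which $R_k$ is estimated by Chebyshev polynomials. This leaves open whether the two curves are tied together more closely than \eqref{eq:transfer} says. It also leaves open whether the TriCG error can be bounded by the initial error instead of the initial residual, which may be much larger.

Questions of this kind are settled by describing all the curves that a method can produce. Greenbaum, Pt\'ak, and Strako\v s \cite{GPS} showed that GMRES can follow any nonincreasing residual curve with any nonzero eigenvalues. For CG, the residual norms and the energy norms of the errors can be prescribed together \cite{HS,Meurant}. Kub\'inov\'a and Soodhalter \cite{KS} treated block GMRES, and Matalon and Spillane \cite{MS} prescribed the curves of two GMRES variants at once. These constructions use general or positive definite matrices and do not yield SQD systems. For single-vector methods, including the relatives of TriCG and TriMR for shifted skew-symmetric systems \cite{Widlund,DFSWZ}, the Galerkin and minimal residual norms determine each other through the peak--plateau relation \cite{Brown,CG}. We know of no earlier description of the curves attainable by TriCG and TriMR.

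We give such a description, in exact arithmetic and for $p$ iterations in which the SSY process does not stop. Theorem~\ref{thm:main} shows that positive sequences $(R_k)$ and $(E_k)$ occur together if and only if
\[
R_0>\dots>R_p,\qquad E_k<R_k\quad(k<p),\qquad E_p\le R_p .
\]
It also characterizes the pairs $(R_k),(G_k)$, and gives a sufficient condition for prescribing all three curves. The proof rests on an exact formula for $E_k$, which allows a system to be built backwards from its last iteration.

Any improvement of \eqref{eq:transfer} beyond strictness must therefore use more information, and we treat two kinds of spectral information about $\bM^{-1/2}\bA\bN^{-1/2}$. Given a bound on its norm, we characterize the TriMR curves exactly, and we sharpen \eqref{eq:transfer} in a way that is optimal up to constants for geometric curves with ratio at least $1/2$. Given an interval $[\sigma_-,\sigma_+]$ for its singular values, with $\sigma_->0$, we show that the CG-type bound of \cite{DF} is sharp within a factor $2\sqrt2$, and that its initial residual cannot be replaced by the initial error. If the right-hand side has no null space components, however, \eqref{eq:transfer} improves at one of any two consecutive iterations, by a factor of order $\max\{1,\sigma_-^2/\sigma_+\}$.

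Sections~\ref{sec:ssy} and~\ref{sec:methods} recall the SSY process and the two methods. Section~\ref{sec:prelim} contains the error formula and the model systems, and Section~\ref{sec:main} the main theorem. Sections~\ref{sec:norm} and~\ref{sec:gap} deal with the two kinds of spectral information. Section~\ref{sec:ext} returns to general $\bM$ and $\bN$, and Section~\ref{sec:end} concludes.

\emph{Notation.} Matrices and vectors are bold, $\|\cdot\|$ is the $2$-norm, and $\be_1$ is the first coordinate vector. We write $(\bx;\by)$ for $\bx$ stacked on $\by$, and $\bx_{>k}$ for $\bx$ with its first $k$ entries removed. The imaginary unit is $\ii$.

\section{The Saunders--Simon--Yip process}\label{sec:ssy}
Until Section~\ref{sec:ext} we take $\bM=\bI$ and $\bN=\bI$. The system is then $\bK\bs=\bff$, where $\bff=(\bb;\bc)$ and $\bK=\bJ+\bC$, with
\[
\bJ=\begin{bmatrix}\bI&\bzero\\ \bzero&-\bI\end{bmatrix},\qquad
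\bC=\begin{bmatrix}\bzero&\bA\\ \bA^\top&\bzero\end{bmatrix},\qquad
\bB=\begin{bmatrix}\bb&\bzero\\ \bzero&\bc\end{bmatrix}.
\]
Since $\bJ\bC=-\bC\bJ$, the matrix $\bJ\bC$ is skew-symmetric and $\bK^2=\bI+\bC^2$.

Starting from $\bu_1=\bb/\|\bb\|$, $\bv_1=\bc/\|\bc\|$, and $\bu_0=\bzero$, $\bv_0=\bzero$, the SSY process generates two orthonormal sequences satisfying
\begin{equation}\label{eq:ssy}
\bA\bv_k=\gamma_k\bu_{k-1}+\alpha_k\bu_k+\beta_{k+1}\bu_{k+1},\qquad
\bA^\top\bu_k=\beta_k\bv_{k-1}+\alpha_k\bv_k+\gamma_{k+1}\bv_{k+1}.
\end{equation}
It stops at iteration $k$ if $\beta_{k+1}\gamma_{k+1}=0$. As long as they exist, the vectors $(\bu_i;\bzero)$ and $(\bzero;\bv_i)$, $i\le k$, form a basis of the block Krylov space \cite{MO}
\[
\cW_k=\range\begin{bmatrix}\bB&\bC\bB&\cdots&\bC^{k-1}\bB\end{bmatrix},\qquad \cW_0=\{\bzero\}.
\]
Note that $\bJ\cW_k=\cW_k$. For $p\ge1$, we call the system \emph{$p$-regular} if the process does not stop in its first $p$ iterations, that is, if $\dim\cW_{p+1}=2p+2$.

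\section{TriCG and TriMR}\label{sec:methods}
Both methods start from zero. The $k$th TriCG iterate is the vector $\bs_k\in\cW_k$ with $\bff-\bK\bs_k\perp\cW_k$. The $k$th TriMR iterate minimizes the residual norm over $\cW_k$. Thus, with $\bs_\star=\bK^{-1}\bff$,
\[
E_k=\|\bs_\star-\bs_k\|,\qquad G_k=\|\bff-\bK\bs_k\|,\qquad R_k=\min_{\bv\in\cW_k}\|\bff-\bK\bv\| .
\]
Inequality \eqref{eq:transfer} is \cite[Theorem~4.1]{DF}. The CG-type bound \cite[Theorem~5.1]{DF} states that if the eigenvalues of $\bK^2$ lie in $[\mu,L]$, with $\mu>0$, then
\begin{equation}\label{eq:DF}
E_{2j}\le R_{2j}\le 2\rho^jR_0,\qquad \rho=\frac{\sqrt L-\sqrt\mu}{\sqrt L+\sqrt\mu}.
\end{equation}

\section{Preliminary results for the analysis of convergence curves}\label{sec:prelim}
\subsection{An exact formula for the TriCG error norm}
Let $\bS=(\bK^2)^{1/2}$. It is block diagonal and commutes with $\bJ$, $\bC$, and $\bK$. Define
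\[
\cL_k=\bS\cW_k,\qquad \bz=\bS\bs_\star,\qquad \bz_k=\bP_k\bz,\qquad \bd_k=\bz_{k-1}-\bz_k,
\]
where $\bP_k$ is the orthogonal projector onto $\cL_k^\perp$. Then $\cL_k$ is the block Krylov space generated by $\bC$ and $\bS\bB$, so
\[
\bJ\cL_k=\cL_k,\qquad \bK\cL_k\subseteq\cL_{k+1},\qquad \bd_k\in\cL_k\cap\cL_{k-1}^\perp .
\]
Let $\bK_k$ and $\bC_k$ be the restrictions of $\bP_k\bK$ and $\bP_k\bC$ to $\cL_k^\perp$. Since $\bP_k$ commutes with $\bJ$, we have $\bK_k=\bJ+\bC_k$ and $\bK_k^2=\bI+\bC_k^2$ on $\cL_k^\perp$. In particular, $\bK_k$ is invertible.

\begin{lemma}\label{lem:formula}
For $k\ge0$,
\[
R_k=\|\bz_k\|,\qquad E_k=\|\bK_k^{-1}\bz_k\|,\qquad G_k=\|\bK\bK_k^{-1}\bz_k\|.
\]
\end{lemma}
\begin{proof}
The first formula follows from $\|\bff-\bK\bv\|=\|\bz-\bS\bv\|$. Put $\beps=\bs_\star-\bs_k$ and $\bw=\bS^{-1}\bK\beps$. The matrix $\bS^{-1}\bK$ is orthogonal, so $\|\bw\|=E_k$. For $\bv\in\cW_k$, the Galerkin condition gives $\bw^\top\bS\bv=(\bK\beps)^\top\bv=0$. Hence $\bw\in\cL_k^\perp$. Moreover,
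\[
\bK\bw=\bS\beps=\bz-\bS\bs_k .
\]
Taking norms gives $\|\bK\bw\|=G_k$, and applying $\bP_k$ gives $\bK_k\bw=\bz_k$.
\end{proof}

Since $\|\bK_k^{-1}\|\le1$, the lemma contains \eqref{eq:transfer}. The next lemma links consecutive iterations.

\begin{lemma}\label{lem:link}
We have $\bK_k\bz_k\in\cL_{k+1}$ for $k\ge0$. For $k\ge1$,
\begin{equation}\label{eq:link}
\bK_k\bz_k=-\bP_k\bK\bd_k=-\bP_k\bC\bd_k,\qquad \bz_k^\top\bJ\bC\bd_k=-R_k^2 .
\end{equation}
\end{lemma}
\begin{proof}
We have $\bK\bz=\bS\bff\in\cL_1$, which is the case $k=0$. For $k\ge1$, the vector $\bK(\bz-\bz_{k-1})$ lies in $\cL_k$, so $\bP_k\bK\bz_{k-1}=\bzero$. Now $\bz_{k-1}=\bz_k+\bd_k$ and $\bJ\bd_k\in\cL_k$ give the first part of \eqref{eq:link}, and $\bP_k\bK\bd_k\in\cL_{k+1}$. For the second part, take the inner product with $\bJ\bz_k\in\cL_k^\perp$ and use $\bz_k^\top\bJ\bK\bz_k=\|\bz_k\|^2$.
\end{proof}

\subsection{Necessary conditions}
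For a sequence $R_0>\dots>R_p>0$, define $\delta_{p+1}=R_p$ and
\[
\delta_k=(R_{k-1}^2-R_k^2)^{1/2},\qquad
\underline G_k=\frac{R_{k-1}R_k}{\delta_k}=\Bigl(R_k^2+\frac{R_k^4}{\delta_k^2}\Bigr)^{1/2},\qquad 1\le k\le p .
\]
The number $\underline G_k$ is the Galerkin residual norm that the peak--plateau relation would predict.

\begin{lemma}\label{lem:nec}
A $p$-regular system satisfies $R_0>\dots>R_p>0$ and
\[
0<E_k<R_k\quad(0\le k<p),\qquad 0<E_p\le R_p,\qquad G_k\ge\underline G_k\quad(1\le k\le p).
\]
\end{lemma}
\begin{proof}
For $1\le k\le p$, the matrix $\bP_k\bC$ maps $\cL_k\cap\cL_{k-1}^\perp$ onto $\cL_{k+1}\cap\cL_k^\perp$. Both spaces have dimension two, so this map is injective. If $\bz_k=\bzero$, then \eqref{eq:link} forces $\bd_k=\bzero$ and hence $\bz_{k-1}=\bzero$. As $\bz_0\ne\bzero$, we obtain $R_k>0$ and $E_k>0$ for $k\le p$. The last identity in \eqref{eq:link} then gives $\bd_k\ne\bzero$, so $R_k<R_{k-1}$.

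By Lemma~\ref{lem:formula}, $E_k^2=\bz_k^\top(\bI+\bC_k^2)^{-1}\bz_k\le R_k^2$. Equality requires $\bC_k\bz_k=\bzero$. In that case $\bz_k=\bJ\bK_k\bz_k\in\cL_{k+1}$, so $R_{k+1}=0$, which is impossible for $k<p$.

Finally, let $\bw=\bK_k^{-1}\bz_k$. By \eqref{eq:link}, $\bd_k^\top\bK\bw=-(\bK_k\bz_k)^\top\bw=-R_k^2$. Since $\bP_k\bK\bw=\bz_k$, $\bd_k\in\cL_k$, and $\|\bd_k\|=\delta_k$, it follows that $G_k^2\ge R_k^2+R_k^4/\delta_k^2$.
\end{proof}

For block methods, a matrix-valued peak--plateau relation holds with equality \cite[Proposition~3.2]{KS}. The bound $G_k\ge\underline G_k$ is its counterpart for one combination of the right-hand sides.

\subsection{Model systems}
Let $\bT\in\R^{n\times n}$ be tridiagonal with nonzero subdiagonal and superdiagonal entries. Let $\bT_k$ denote its trailing submatrix with indices $k+1,\dots,n$.

\begin{lemma}\label{lem:model}
Take $\bA=\bT$, and let $\bphi,\bpsi\in\R^n$ satisfy $\bK(\bphi;\bpsi)=(\xi\be_1;\eta\be_1)$ with $\xi\eta\ne0$. Then the system with $\bff=\bS^{-1}(\xi\be_1;\eta\be_1)$ is $(n-1)$-regular. For $k<n$, in the trailing coordinates,
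\[
\bz_k=(\bphi_{>k};\bpsi_{>k}),\qquad
\bK_k=\begin{bmatrix}\bI&\bT_k\\ \bT_k^\top&-\bI\end{bmatrix}.
\]
\end{lemma}
\begin{proof}
Since $\bS$ is block diagonal, the columns of $\bS\bB$ are $(\xi\be_1;\bzero)$ and $(\bzero;\eta\be_1)$. By induction, $\cL_k$ is spanned by the first $k$ coordinate vectors of each half. Also $\bz=\bK^{-1}\bS\bff=(\bphi;\bpsi)$.
\end{proof}

We now start from the vectors and recover the matrix. Let $\phi_j,\psi_j\ne0$ for $1\le j\le n$, let $t_0,\dots,t_{n-1}\in(0,1)$, and put $R_k^2=\sum_{j>k}(\phi_j^2+\psi_j^2)$, so that $R_n=0$. Define the entries $(j,j)$, $(j+1,j)$, and $(j,j+1)$ of $\bT$ by
\begin{equation}\label{eq:T}
\alpha_j=\frac{t_{j-1}R_{j-1}^2-(1-t_j)R_j^2-\phi_j^2}{\phi_j\psi_j},\qquad
\beta_{j+1}=-\frac{t_jR_j^2}{\psi_j\phi_{j+1}},\qquad
\gamma_{j+1}=\frac{(1-t_j)R_j^2}{\phi_j\psi_{j+1}},
\end{equation}
respectively. We call $\phi_j,\psi_j$ for $j>k$ and $t_j$ for $j\ge k$ the \emph{data of level $k$}. They determine $\bT_k$.

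\begin{lemma}\label{lem:family}
Lemma~\ref{lem:model} applies to \eqref{eq:T}, and the resulting system has TriMR residual norms $R_k$. Moreover, the following hold for $k<n$.
\begin{enumerate}
\item[(a)] $E_k$ depends only on the data of level $k$. It is continuous in $t_k$, and tends to $\|\bpsi_{>k}\|$ as $t_k\to0$ and to $\|\bphi_{>k}\|$ as $t_k\to1$.
\item[(b)] For $k\ge1$ there is $\pi_k\in(0,1)$, depending only on the data of level $k$, such that
\[
G_k^2=R_k^2+R_k^4\Bigl(\frac{\pi_k^2}{\phi_k^2}+\frac{(1-\pi_k)^2}{\psi_k^2}\Bigr).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
With terms of index $n+1$ omitted, \eqref{eq:T} gives
\begin{align*}
\phi_j(\phi_j+\alpha_j\psi_j+\gamma_{j+1}\psi_{j+1})&=t_{j-1}R_{j-1}^2,\\
\psi_j(\alpha_j\phi_j+\beta_{j+1}\phi_{j+1}-\psi_j)&=-(1-t_{j-1})R_{j-1}^2 .
\end{align*}
For $j\ge2$, the right-hand sides equal $-\phi_j\beta_j\psi_{j-1}$ and $-\psi_j\gamma_j\phi_{j-1}$. Hence, for $0\le k<n$,
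\begin{equation}\label{eq:h}
\begin{bmatrix}\bI&\bT_k\\ \bT_k^\top&-\bI\end{bmatrix}
\begin{bmatrix}\bphi_{>k}\\ \bpsi_{>k}\end{bmatrix}
=\begin{bmatrix}\xi_k\be_1\\ \eta_k\be_1\end{bmatrix},\qquad
\xi_k=\frac{t_kR_k^2}{\phi_{k+1}},\quad \eta_k=-\frac{(1-t_k)R_k^2}{\psi_{k+1}} .
\end{equation}
The case $k=0$ is the hypothesis of Lemma~\ref{lem:model}, and Lemma~\ref{lem:formula} gives the TriMR residual norms.

(a) The number $\|\bK_k^{-1}\bz_k\|$ is a continuous function of $t_k\in[0,1]$, and \eqref{eq:h} also holds at the endpoints. At $t_k=1$ it gives $\bT_k^\top\bphi_{>k}=\bpsi_{>k}$, so $\bK_k^{-1}\bz_k=(\bphi_{>k};\bzero)$. At $t_k=0$ it gives $\bT_k\bpsi_{>k}=-\bphi_{>k}$, so $\bK_k^{-1}\bz_k=(\bzero;-\bpsi_{>k})$.

(b) By \eqref{eq:h}, $\bw=\bK_k^{-1}\bz_k=\bK_k^{-2}(\xi_k\be_1;\eta_k\be_1)$. The matrix $\bK_k^{-2}$ is block diagonal and positive definite. Let $m_1,m_2>0$ be the leading entries of its two blocks. Then $m_1\xi_k^2+m_2\eta_k^2=\|\bz_k\|^2=R_k^2$, and we set $\pi_k=m_2\eta_k^2/R_k^2$. The vector $\bK\bw$ consists of $\bz_k$ and two further nonzero entries, $\gamma_{k+1}m_2\eta_k$ and $\beta_{k+1}m_1\xi_k$. Since $\gamma_{k+1}=-\eta_k/\phi_k$ and $\beta_{k+1}=-\xi_k/\psi_k$, these entries are $-\pi_kR_k^2/\phi_k$ and $-(1-\pi_k)R_k^2/\psi_k$.
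\end{proof}

\section{Admissible convergence curves}\label{sec:main}
The conditions of Lemma~\ref{lem:nec} are sufficient for each of the two pairs of curves.

\begin{theorem}\label{thm:main}
Let $p\ge1$. Only strictly decreasing positive sequences $R_0,\dots,R_p$ occur as TriMR residual norms of $p$-regular systems. Fix any such sequence.
\begin{enumerate}
\item[(i)] It occurs in a $p$-regular system with TriCG error norms $E_0,\dots,E_p$ if and only if $0<E_k<R_k$ for $k<p$ and $0<E_p\le R_p$.
\item[(ii)] It occurs in a $p$-regular system with TriCG residual norms $G_1,\dots,G_p$ if and only if $G_k\ge\underline G_k$ for $1\le k\le p$.
\item[(iii)] All three sequences occur in one $p$-regular system if, for some $0<\omega<1/\sqrt2$,
\[
\omega R_k<E_k<\sqrt{1-\omega^2}\,R_k\quad(0\le k\le p),\qquad G_k\ge\underline G_k/\omega\quad(1\le k\le p).
\]
\end{enumerate}
In each case $\bA$ can be taken tridiagonal of order $p+1$.
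\end{theorem}
\begin{proof}
Necessity is Lemma~\ref{lem:nec}. For sufficiency we use \eqref{eq:T} with $n=p+1$ and
\[
\phi_k=\sqrt{1-\nu_k}\,\delta_k,\qquad \psi_k=\sqrt{\nu_k}\,\delta_k,\qquad 0<\nu_k<1 .
\]
Every choice of the $\nu_k$ and $t_k$ gives the prescribed TriMR curve. We fix these parameters in the order
\[
\nu_{p+1},\ t_p,\ \nu_p,\ t_{p-1},\ \dots,\ \nu_1,\ t_0 .
\]
By Lemma~\ref{lem:family}, the error at iteration $k$ is settled once $t_k$ is fixed, and the TriCG residual at iteration $k$ is settled once $\nu_k$ is fixed. Later choices change neither.

(i) Choose $\omega>0$ so small that $\omega R_k<E_k<\sqrt{1-\omega^2}R_k$ whenever $E_k<R_k$, and take all $\nu_k=\omega^2$. Then $\|\bpsi_{>k}\|=\omega R_k$ and $\|\bphi_{>k}\|=\sqrt{1-\omega^2}R_k$. By Lemma~\ref{lem:family}(a) and the intermediate value theorem, some $t_k\in(0,1)$ gives the prescribed $E_k$. In the remaining case $E_p=R_p$, take $t_p=1-\omega^2$. Then $\alpha_{p+1}=0$ and $\bK_p=\diag(1,-1)$, as required.

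(ii) Take $\nu_{p+1}=1/2$ and all $t_k=1/2$. By Lemma~\ref{lem:family}(b), the squared TriCG residual norm at iteration $k$ is
\[
R_k^2+\frac{R_k^4}{\delta_k^2}F_k(\nu_k),\qquad F_k(\nu)=\frac{\pi_k^2}{1-\nu}+\frac{(1-\pi_k)^2}{\nu},
\]
where $\pi_k$ is already fixed when $\nu_k$ is chosen. We have $F_k(1-\pi_k)=1$, and $F_k(\nu)\to\infty$ as $\nu\to0$. So every value $G_k\ge\underline G_k$ is attained.

(iii) Take $\nu_{p+1}=\omega^2$, and suppose that $\nu_j\le\omega^2$ for all $j>k$. Then $\|\bpsi_{>k}\|\le\omega R_k$ and $\|\bphi_{>k}\|\ge\sqrt{1-\omega^2}R_k$, so $t_k$ can be chosen as in (i). If $k\ge1$, then $F_k(\omega^2)\le\omega^{-2}$, so $\nu_k=\omega^2$ gives a residual norm of at most $\underline G_k/\omega$. Hence some $\nu_k\in(0,\omega^2]$ gives the prescribed $G_k$, and the induction continues.
\end{proof}

By (i), the TriCG error norms can be any finite positive sequence. For instance, they can increase at each of the first $p$ iterations before vanishing at iteration $p+1$. They can also be arbitrarily close to $R_k$ at all of the first $p$ iterations.

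Part (ii) separates TriCG from single-vector Galerkin methods. For those, Chen and Meurant \cite{CM} proved that one of the residuals up to iteration $k$ is within a factor $\sqrt{k+1}$ of the $k$th minimal residual. Taking $G_k=\max\{\underline G_k,R_0\}$, we see that TriCG may fail to reduce its residual during $p$ iterations while $R_1/R_0$ is arbitrarily small.

\section{Convergence curves for matrices of bounded norm}\label{sec:norm}
\subsection{The least norm for a given TriMR curve}
For $R_0>\dots>R_p>0$, let $\bD$ be the symmetric tridiagonal matrix of order $p+1$ with zero diagonal and off-diagonal entries
\[
a_k=\frac{R_k^2}{\delta_k\delta_{k+1}},\qquad 1\le k\le p .
\]

\begin{theorem}\label{thm:least}
Among all $p$-regular systems with TriMR residual norms $R_0,\dots,R_p$, the minimum of $\|\bA\|$ is $\|\bD\|$. It is attained by a system with $E_p=R_p$.
\end{theorem}
\begin{proof}
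The vectors $\bq_k=\bd_k/\delta_k$, $1\le k\le p$, and $\bq_{p+1}=\bz_p/R_p$ are orthonormal. The skew-symmetric matrix $\bJ\bC$ has norm $\|\bA\|$ and maps $\cL_k$ into $\cL_{k+1}$. Hence $\bq_i^\top\bJ\bC\bq_k=0$ for $i\ge k+2$. Since $\bz_k=\sum_{i>k}\delta_i\bq_i$, \eqref{eq:link} gives $\bq_{k+1}^\top\bJ\bC\bq_k=-a_k$. The compression of $\bJ\bC$ to these vectors is therefore skew-symmetric and tridiagonal with subdiagonal $-a_k$. It is unitarily similar to $\ii\bD$, so $\|\bA\|\ge\|\bD\|$.

Conversely, take $\phi_k=\psi_k=\delta_k/\sqrt2$ and $t_k=1/2$ in \eqref{eq:T}. Then $\alpha_k=0$ and $\gamma_{k+1}=-\beta_{k+1}=a_k$, so $\|\bT\|=\|\bD\|$. Since $\alpha_{p+1}=0$, we have $E_p=R_p$.
\end{proof}

This gives the exact worst case of both methods at even and odd iterations. The value below is that of the Chebyshev problem solved by Freund and Ruscheweyh \cite{FR} for shifted skew-symmetric systems, so the upper bound is not new in substance. What is added is that the TriCG error attains it.

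\begin{corollary}\label{cor:worst}
Let $\sigma>0$ and $\rho_0=\sigma/(1+\sqrt{1+\sigma^2})$. Over all $p$-regular systems with $\|\bA\|\le\sigma$,
\[
\max\frac{E_p}{R_0}=\max\frac{R_p}{R_0}=\Bigl(1+\frac1{\sqrt{1+\sigma^2}}\Bigr)\rho_0^{\,p}.
\]
\end{corollary}
\begin{proof}
Put $\zeta_0=0$, $\zeta_k=\rho_0^{1-k}$ for $1\le k\le p$, and $\zeta_{p+1}=\zeta_p/\sigma$. Let $\by$ have entries $\delta_k\zeta_k$. Using $\sigma(1-\rho_0^2)=2\rho_0$, we find
\begin{align*}
\sigma\by^\top\by-\by^\top\bD\by
&=\sigma R_0^2+\sum_{k=1}^pR_k^2\bigl(\sigma\zeta_{k+1}^2-\sigma\zeta_k^2-2\zeta_k\zeta_{k+1}\bigr)\\
&=\sigma R_0^2-(\sigma+\sigma^{-1})\zeta_p^2R_p^2 .
\end{align*}
By Theorem~\ref{thm:least} this is nonnegative, which is the upper bound.

For equality, define a curve by $R_0=1$ and $R_k^2(\sigma\zeta_k+\zeta_{k+1})=R_{k-1}^2(\sigma\zeta_k-\zeta_{k-1})$ for $1\le k\le p$. It is positive, because $\sigma>\rho_0$, and strictly decreasing. These relations and $\zeta_p=\sigma\zeta_{p+1}$ say that $\bD\by=\sigma\by$. Since $\bD$ is nonnegative and $\by$ is positive, $\|\bD\|=\sigma$. Theorem~\ref{thm:least} now supplies the system.
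\end{proof}

For $\mu=1$ and $L=1+\sigma^2$, we have $\rho=\rho_0^2$. So the constant $2$ in \eqref{eq:DF} can be lowered to $1+L^{-1/2}$ in this case, and no further.

\subsection{A sharper relation between the two methods}
When $\|\bK\|$ is bounded, the ratio $E_k/R_k$ can be close to $0$ or $1$ only if TriMR converges quickly afterwards.

\begin{theorem}\label{thm:two}
For a $p$-regular system, $k\ge0$, and odd $\ell\ge1$ with $k+\ell\le p$,
\[
\frac{\ell^2}{\|\bK\|^2}R_{k+\ell-1}^2\le E_k^2\le R_k^2-\frac{\ell^2}{\|\bK\|^2}R_{k+\ell}^2 .
\]
\end{theorem}
\begin{proof}
Let $\Lambda=\|\bK\|$. We use the classical polynomial $g(t)=\Lambda\sin(\ell\arcsin(t/\Lambda))/(\ell t)$. It has degree $\ell-1$ and satisfies $g(0)=1$ and $|tg(t)|\le\Lambda/\ell$ on $[-\Lambda,\Lambda]$. Thus
\[
\|g(\bK_k)\by\|\le\frac\Lambda\ell\|\bK_k^{-1}\by\|\qquad\text{for }\by\in\cL_k^\perp .
\]
For $i\ge k$, the operator $\bK_k$ maps $\cL_i\cap\cL_k^\perp$ into $\cL_{i+1}$, and the distance from $\bz_k$ to $\cL_i$ is $R_i$.

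First take $\by=\bz_k$. By Lemma~\ref{lem:link}, $g(\bK_k)\by-\bz_k\in\cL_{k+\ell-1}$. Hence $R_{k+\ell-1}\le\Lambda E_k/\ell$.

Next take $\by=\bz_k-\bJ\bK_k\bz_k=-\bJ\bC_k\bz_k$. Then $\by-\bz_k\in\cL_{k+1}$ and $\bK_k\by\in\cL_{k+2}$, so $g(\bK_k)\by-\bz_k\in\cL_{k+\ell}$. Moreover,
\[
\|\bK_k^{-1}\by\|^2=\bz_k^\top\bC_k^2(\bI+\bC_k^2)^{-1}\bz_k=R_k^2-E_k^2 .
\]
Hence $R_{k+\ell}^2\le\Lambda^2(R_k^2-E_k^2)/\ell^2$.
\end{proof}

For geometric TriMR curves, the resulting margin is the only constraint on the ratios, up to an absolute constant and apart from the last iterations.

\begin{theorem}\label{thm:margin}
\begin{enumerate}
\item[(i)] Let $1/2\le q<1$. If a $p$-regular system has $R_k=q^kR_0$ for $k\le p$, then
\[
\omega\le\frac{E_k}{R_k}\le\sqrt{1-\omega^2}\quad\text{for }0\le k\le p-\frac1{1-q},\qquad\text{where }\omega=\frac1{12(1-q)\|\bK\|}.
\]
\item[(ii)] Let $0<q<1$ and $0<\omega<1/\sqrt2$. Suppose that two sequences satisfy $0<R_k\le qR_{k-1}$ for $1\le k\le p$, and $\omega<E_k/R_k<\sqrt{1-\omega^2}$ for $0\le k\le p$. Then they occur in a $p$-regular system with
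\[
\|\bK\|\le\frac3{(1-q)\omega}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $\ell$ be the largest odd integer not exceeding $x=1/(1-q)\ge2$. Then $\ell\ge x/3$ and $q^\ell\ge(1-1/x)^x\ge1/4$. Apply Theorem~\ref{thm:two}.

(ii) Use the system from the proof of Theorem~\ref{thm:main}(i), with $\nu_k=\omega^2$. Put $Q=1/\bigl(\omega\sqrt{1-\omega^2}\,(1-q^2)\bigr)$. We have $\delta_k^2\ge(1-q^2)R_{k-1}^2$ for $k\le p+1$, and the numerator of $\alpha_k$ in \eqref{eq:T} has modulus at most $R_{k-1}^2$. Hence $|\alpha_k|\le Q$ and $|\beta_{k+1}|,|\gamma_{k+1}|\le qQ$. Therefore
\[
\|\bA\|\le(1+2q)Q\le\frac3{\sqrt2\,(1-q)\omega},\qquad
\|\bK\|^2=1+\|\bA\|^2\le\frac5{(1-q)^2\omega^2}.\qedhere
\]
\end{proof}

\section{Convergence bounds for singular values in an interval}\label{sec:gap}
In this section $0<\sigma_-<\sigma_+$, $\mu=1+\sigma_-^2$, $L=1+\sigma_+^2$, and $\rho$ is as in \eqref{eq:DF}.

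\subsection{Sharpness of the CG-type bound}
For symmetric $\bT$ it is convenient to identify $(\bphi;\bpsi)$ with $\bw=\bphi+\ii\bpsi$. Then $\bK$ maps $\bw$ to the complex conjugate of $(\bI-\ii\bT)\bw$. Suppose that $\bw\ne\bzero$ and that entries $2,\dots,n$ of $(\bI-\ii\bT)\bw$ vanish. The first entry is then nonzero. After multiplying $\bw$ by a unimodular number, we may assume that it is neither real nor purely imaginary. Lemmas~\ref{lem:model} and~\ref{lem:formula} give an $(n-1)$-regular system with
\begin{equation}\label{eq:complex}
R_k=\|\bw_{>k}\|,\qquad E_k=\|(\bI+\ii\bT_k)^{-1}\bw_{>k}\| .
\end{equation}

\begin{theorem}\label{thm:sharp}
For every $\epsilon\in(0,1)$ and $p\ge2$ there is a $p$-regular system, with $\bA$ square and all of its singular values in $[\sigma_-,\sigma_+]$, such that for $2\le2j\le p$,
\[
R_{2j}\ge(1-\epsilon)\rho^jR_0,\qquad E_{2j}\ge\chi R_{2j},\qquad
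\chi^2=\frac12\Bigl(1+\frac{1+\sigma_+\sigma_-}{\sqrt{L\mu}}\Bigr).
\]
\end{theorem}
\begin{proof}
Let $a_\pm=(\sigma_+\pm\sigma_-)/2$, and let $n>p$ be odd. Let $\bT$ be symmetric tridiagonal with diagonal $(a_+,0,\dots,0)$. Its off-diagonal entries are $a_k=a_-$ for odd $k$ and $a_k=a_+$ for even $k$. Then $\bT$ is $a_+$ times a permutation matrix plus a matrix of norm $a_-$. So its singular values lie in $[\sigma_-,\sigma_+]$.

Define $\delta_{n+1}=0$, $\delta_n=1$, and
\[
a_{k-1}\delta_{k-1}=\delta_k+a_k\delta_{k+1},\qquad k=n,\dots,2 .
\]
The vector with entries $w_k=\ii^k\delta_k$ satisfies $w_k=\ii(\bT\bw)_k$ for $k\ge2$, so \eqref{eq:complex} applies. Multiplying the recurrence by $\delta_k$ and summing gives
\[
R_k^2=\sum_{i>k}\delta_i^2=a_k\delta_k\delta_{k+1},\qquad k\ge1 .
\]
For $k\ge1$, the matrix $\bT_k$ has zero diagonal. Obtain $\bw'$ from $\bw_{>k}$ by replacing $w_{k+2},w_{k+4},\dots$ with zeros. Then $(\bI+\ii\bT_k)\bw'=\bw_{>k}$, so
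\begin{equation}\label{eq:alt}
E_k^2=\delta_{k+1}^2+\delta_{k+3}^2+\cdots .
\end{equation}

Put $y_k=a_k\delta_{k+1}/\delta_k$. Then $y_n=0$, and for $1\le k<n$,
\[
y_k(1+y_{k+1})=a_k^2,\qquad \frac{R_k^2}{R_{k-1}^2}=\frac{y_k}{1+y_k}.
\]
The equations $y_{\rm o}(1+y_{\rm e})=a_-^2$ and $y_{\rm e}(1+y_{\rm o})=a_+^2$ have the unique positive solution
\[
y_{\rm o}=\tfrac12\bigl(\sqrt{L\mu}-1-\sigma_+\sigma_-\bigr),\qquad
y_{\rm e}=\tfrac12\bigl(\sqrt{L\mu}-1+\sigma_+\sigma_-\bigr).
\]
For odd $k$, the map $y_{k+2}\mapsto y_k$ is increasing and has $y_{\rm o}$ as its only nonnegative fixed point. Its iterates from $y_n=0$ therefore increase to $y_{\rm o}$. Thus $y_k\le y_{\rm o}$ for odd $k$ and $y_k\ge y_{\rm e}$ for even $k$. For fixed $k$, these bounds become equalities in the limit $n\to\infty$. Since
\[
4y_{\rm o}y_{\rm e}=(\sqrt L-\sqrt\mu)^2,\qquad 4(1+y_{\rm o})(1+y_{\rm e})=(\sqrt L+\sqrt\mu)^2,
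\]
we obtain $R_{2j}/R_0\to\rho^j$ for each $j$. This proves the first inequality for large $n$.

For odd $k<n$, we have $\delta_{k+1}^2/\delta_k^2=y_k/(1+y_{k+1})\le y_{\rm o}/(1+y_{\rm e})$. By \eqref{eq:alt},
\[
\frac{E_{2j}^2}{R_{2j}^2}\ge\frac{1+y_{\rm e}}{1+y_{\rm e}+y_{\rm o}}=\chi^2 .\qedhere
\]
\end{proof}

On this class of systems, \eqref{eq:DF} can thus be lowered by at most a factor $2$ for TriMR and a factor $2/\chi<2\sqrt2$ for TriCG. Moreover, $E_0\le R_0/\sqrt\mu$, so the same systems satisfy
\[
E_{2j}\ge(1-\epsilon)\sqrt{\mu/2}\;\rho^jE_0 .
\]
Letting $\mu\to\infty$ with $L/\mu$ fixed shows that $E_{2j}/E_0$ has no upper bound in terms of $j\ge1$ and the condition number of $\bK$. By contrast, the even iterates of the single-vector Galerkin method for shifted skew-symmetric systems never have a larger error than the initial guess \cite{Eisenstat}.

\subsection{An improved bound for one of two consecutive iterations}
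In Theorem~\ref{thm:sharp} the TriCG error is large at every other iteration. When $\sigma_-^2\gg\sigma_+$, this cannot happen more often. The proof adapts the argument of Denisov and Simon \cite{DS} on zeros of consecutive orthogonal polynomials in a spectral gap.

\begin{theorem}\label{thm:consec}
Consider a $p$-regular system with $\bb\in\range(\bA)$ and $\bc\in\range(\bA^\top)$, and with the positive singular values of $\bA$ in $[\sigma_-,\sigma_+]$. Let $\tau=\sigma_-^2/(3\sigma_+)$. Then
\[
\min\Bigl\{\frac{E_k}{R_k},\frac{E_{k+1}}{R_{k+1}}\Bigr\}\le\frac1{\sqrt{1+\tau^2}},\qquad 0\le k<p .
\]
Consequently, $\min\{E_{2j},E_{2j+1}\}\le6(\sigma_+/\sigma_-)^2\rho^jE_0$ for $2j<p$.
\end{theorem}
\begin{proof}
The solution and all iterates lie in $\range(\bA)\times\range(\bA^\top)$, so we may assume that $\bA$ is square and nonsingular. In this proof, $\bu_i$, $\bv_i$, and $\gamma_i$ refer to the SSY process started from the two blocks of $\bS\bff$. Then $\cL_i=\mathcal U_i\times\mathcal V_i$ for $i\le p+1$, where $\mathcal U_i$ and $\mathcal V_i$ are spanned by the first $i$ vectors of each sequence.

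Let $\bA_i:\mathcal V_i^\perp\to\mathcal U_i^\perp$ be the compression of $\bA$. It is square, and we write $\theta_i$ for its smallest singular value. By Lemma~\ref{lem:formula}, $E_i\le R_i/\sqrt{1+\theta_i^2}$. It suffices to show that $\theta=\max\{\theta_k,\theta_{k+1}\}\ge\tau$. We may assume $\theta<\sigma_-$, and hence $k\ge1$.

Choose unit vectors $\by\in\mathcal V_k^\perp$ and $\bx\in\mathcal U_{k+1}^\perp$ with $\|\bA_k\by\|\le\theta$ and $\|\bA_{k+1}^\top\bx\|\le\theta$. By \eqref{eq:ssy}, for some scalar $\eta$,
\[
\bA\by=\bA_k\by+\xi\bu_k,\qquad \xi=\gamma_{k+1}\bv_{k+1}^\top\by,\qquad
\bA^\top\bx=\bA_{k+1}^\top\bx+\eta\bv_{k+1}.
\]
Both sums are orthogonal, so $\xi^2,\eta^2\ge\sigma_-^2-\theta^2$. Computing $\bx^\top\bA\by$ in two ways gives
\[
\eta\,\bv_{k+1}^\top\by=\bx^\top\bA_k\by-(\bA_{k+1}^\top\bx)^\top\by .
\]
The right-hand side has modulus at most $2\theta$, and $|\gamma_{k+1}|\le\sigma_+$. Hence $\sigma_-^2-\theta^2\le|\xi\eta|\le2\theta\sigma_+$, which implies $\sigma_-^2\le3\theta\sigma_+$.

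The last claim follows from \eqref{eq:DF}, $R_{2j+1}\le R_{2j}$, $R_0\le\sqrt L\,E_0$, and $L/(1+\tau^2)\le\sigma_+^2/\tau^2$.
\end{proof}

The second bound involves the initial error, and it stays bounded when $\bA$ is multiplied by a large scalar, which corresponds to vanishing regularization. The order of $\tau$ in the first bound cannot be improved.

\begin{example}
Suppose $\sigma_-\ge1/3$ and $\sigma_+\ge9\sigma_-$. Put $a=\sigma_+/3$ and $h=3\sigma_-$, so that $1\le h\le a$, and let
\[
\bT=\begin{bmatrix}a&a&0\\ a&a&h\\ 0&h&0\end{bmatrix},\qquad
\bT^{-1}=\begin{bmatrix}1/a&0&-1/h\\ 0&0&1/h\\ -1/h&1/h&0\end{bmatrix}.
\]
Then $\|\bT\|\le3a$ and $\|\bT^{-1}\|\le3/h$, so the singular values lie in $[\sigma_-,\sigma_+]$. Take $\bw=(w_1,1,\ii h)^\top$, with $w_1$ chosen so that the second entry of $(\bI-\ii\bT)\bw$ vanishes. The third entry vanishes too. By \eqref{eq:complex}, $E_2=R_2$ and
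\[
\frac{E_1^2}{R_1^2}=\frac{(1+h^2)^2+a^2h^2}{(1+h^2)\bigl((1+h^2)^2+a^2\bigr)}
\ge\frac1{2(1+4h^4/a^2)}=\frac1{2(1+162^2\tau^2)} .
\]
Thus, in this range of $\sigma_\pm$, the first bound of Theorem~\ref{thm:consec} is attained at $k=1$ up to an absolute constant.
\end{example}

\section{Extension to general symmetric quasi-definite linear systems}\label{sec:ext}
For general $\bM$ and $\bN$, put
\[
\widetilde\bA=\bM^{-1/2}\bA\bN^{-1/2},\qquad \widetilde\bb=\bM^{-1/2}\bb,\qquad \widetilde\bc=\bN^{-1/2}\bc .
\]
The weighted norms $E_k$, $G_k$, and $R_k$ for \eqref{eq:general} equal the Euclidean ones for the system with identity diagonal blocks and data $\widetilde\bA,\widetilde\bb,\widetilde\bc$; see \cite[Section~7]{DF}. All results above therefore hold for \eqref{eq:general}, with their hypotheses imposed on the scaled system. The freedom in $\bM$ and $\bN$ also gives an analogue of the theorem of \cite{GPS}.

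\begin{corollary}
Let $\lambda_i^+>0>\lambda_i^-$ for $1\le i\le p+1$. Any curves allowed by part (i), (ii), or (iii) of Theorem~\ref{thm:main} occur, in the weighted norms, in a system \eqref{eq:general} with $m=n=p+1$ whose coefficient matrix has the eigenvalues $\lambda_i^\pm$.
\end{corollary}
\begin{proof}
Take $\widetilde\bA,\widetilde\bb,\widetilde\bc$ from Theorem~\ref{thm:main}. After orthogonal changes of basis, $\widetilde\bA=\diag(\sigma_i)$. The equations
\[
x_i-y_i=\lambda_i^++\lambda_i^-,\qquad x_iy_i(1+\sigma_i^2)=-\lambda_i^+\lambda_i^-
\]
have a solution with $x_i,y_i>0$. Set $\bM=\diag(x_i)$, $\bN=\diag(y_i)$, $\bA=\bM^{1/2}\widetilde\bA\bN^{1/2}$, $\bb=\bM^{1/2}\widetilde\bb$, and $\bc=\bN^{1/2}\widetilde\bc$. Up to a permutation, the coefficient matrix is a direct sum of $2\times2$ blocks with traces $\lambda_i^++\lambda_i^-$ and determinants $\lambda_i^+\lambda_i^-$.
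\end{proof}

\section{Concluding remarks and future work}\label{sec:end}
For $p$-regular systems in exact arithmetic, we have characterized the pairs formed by the TriMR residual curve and either the error curve or the residual curve of TriCG. Without spectral information, the inequality of Du and Fan can only be made strict. Theorems~\ref{thm:two} and~\ref{thm:consec} improve it when such information is available, while Corollary~\ref{cor:worst} and Theorem~\ref{thm:sharp} show that their CG-type bound can be improved only by a small constant factor.

Several questions remain. For three curves, Theorem~\ref{thm:main}(iii) gives only a sufficient condition. Under a norm constraint, our description of the pairs $(R_k),(E_k)$ is sharp only up to constants and only for geometric TriMR curves. We have not examined the constants in the two refined bounds \cite[Theorems~5.2 and~5.3]{DF}, or the behavior of the model systems in floating-point arithmetic.

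\end{document}
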